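\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[A threshold for the filter order in heat semigroup scattering]{A threshold for the filter order in graph scattering based on heat semigroups, imposed by errors in the Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bodmann and Emilsdottir defined a scattering transform on graphs with the high-pass filter $(I-e^{-t\Delta})^{1/2}$, where the Laplacian $\Delta$ is fitted to data. Their norm bounds for the layers improve when the exponent $1/2$ is replaced by a larger number $\beta$. We show that beyond $\beta=1$ this makes deep layers much more sensitive to errors in the fit. If the weights and the potential have relative errors of size $\eps$, then the worst-case error of the transform of depth $K$, over all finite graphs and unit signals, has exact order $\min\{1,\eps\log(K+1)\}$ for $\beta\le1$. For $\beta>1$ it is $\min\{\eps\sqrt K,\sqrt\eps\}$, up to powers of $\log(K+1)$. More generally, for high-pass profiles $s$ in a class of absolutely convergent series in $e^{-\lambda}$, the sensitivity is polylogarithmic in the depth if and only if $(1-s)/(1+s)$ is completely monotone.
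\end{abstract}

\maketitle

\section{Introduction}

Mallat's scattering transform \cite{Mallat} alternates fixed linear filters with the absolute value. Bodmann and Emilsdottir \cite{BE} proposed an adaptive version for graphs. It uses one high-pass and one low-pass filter, both built from a Laplacian $\Delta_{w,a}$ whose weight $w$ and drift $a$ are estimated from the signals. Their main results bound the norms of the layers
$$
 g_{k+1}=(I-e^{-t\Delta_{w,a}})^{\beta}|g_k|,\qquad g_0=f,
$$
for $\beta=1/2$.

There is an obvious way to improve these bounds. For every $\beta>0$ and $f\ge0$, the spectral theorem gives
\begin{equation}\label{eq:norm}
 \|g_k\|\le(1-e^{-t\lambda_{\max}})^{\beta(k-1)}\,\|(t\Delta_{w,a})^\beta f\|,
\end{equation}
where $\lambda_{\max}$ is the largest eigenvalue of $\Delta_{w,a}$. For $\beta=1/2$ this is the bound of \cite[Section 3]{BE}. A larger $\beta$ gives faster decay, and it suppresses slowly varying deviations from the fitted model to higher order. However, $w$ and $a$ are only estimates, and the same error is committed in every layer. We ask how far the filters can be sharpened before these errors start to accumulate.

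Stability under changes of the graph has been studied for other scattering transforms. The estimates of Zou and Lerman \cite{ZL} depend on the size of the graph, and those of Gama, Ribeiro and Bruna \cite{GRB} on a spectral gap; see \cite{PTGWH} for extensions. Relative errors were considered by Gama, Bruna and Ribeiro \cite{GBR}, with constants that depend on the number of layers but not on the graph. Koke and Kutyniok \cite{KK} treat general Lipschitz filters and errors measured in the Frobenius norm. Their constant is bounded in the depth when the upper frame bound is at most $1/2$, and exponential in the depth for energy preserving filters such as those used here. These results are upper bounds. We do not know of earlier work that determines how the growth of the error with the depth depends on the filter.

Let $\Omega(K,\eps)$ be the largest error in the transform of a unit signal, up to depth $K$, when $\log w$ and the potential of the drift change by at most $\eps\le1$. The supremum is taken over all finite graphs and all $t,w,a$; see Definition~\ref{def:omega}. Write $s(t\Delta_{w,a})$ for the high-pass filter, and let $L=1+\log K$. We prove the following, with constants that depend only on $s$.
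\begin{itemize}
\item Suppose that $s$ is continuous, $0\le s\le 1$, $s(0)=0$, and $1-s$ decays exponentially. If $(1-s)/(1+s)$ is not completely monotone, then $\Omega(K,\eps)\ge c\,\eps\sqrt K/L$ for large $K$ and all sufficiently small $\eps$ (Theorem~\ref{thm:lower}). The example has a fixed number of vertices, and only two weights are perturbed. In particular, this applies if $s(\lambda)=o(\lambda)$ at zero, or if the low-pass filter is band-limited.
\item For the series in $e^{-\lambda}$ that we call heat profiles (Definition~\ref{def:profile}), there is no other obstruction. If $(1-s)/(1+s)$ is completely monotone, then $\Omega(K,\eps)\le C\eps L^{3/2}$ (Theorem~\ref{thm:upper}).
\item For $s(\lambda)=(1-e^{-\lambda})^\beta$, the threshold is $\beta=1$ (Theorem~\ref{thm:beta}):
\begin{align*}
 c\min\{1,\eps L\}\le\Omega(K,\eps)&\le C\min\{1,\eps L\} &&(\beta\le1),\\
 cL^{-1}\min\{\eps\sqrt K,\sqrt\eps\}\le\Omega(K,\eps)&\le C\min\{\eps\sqrt K,\sqrt{\eps L}\}&&(\beta>1).
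\end{align*}
\end{itemize}
Thus the exponents in the bound of \cite{BE} can be doubled without changing the order of the sensitivity. Any further increase raises the worst-case error at depth $1/\eps$ from $\eps$ to $\sqrt\eps$, up to logarithms.

Several ingredients have classical sources. The relation between complete monotonicity and entrywise positivity of matrix functions goes back to Micchelli and Willoughby \cite{MW}. The entropy in Lemma~\ref{lem:entropy} is of the kind used for Schr\"odinger bridges \cite{Leonard}. The recursion for the layers can be read as Peaceman--Rachford splitting \cite{LM} for a quadratic form on the positive cone. This reading suggests both the function $(1-s)/(1+s)$ and Lemma~\ref{lem:reg}, which is modeled on the regularizing effect of gradient flows \cite{Brezis}. We prove what we need from these ideas.

Section~\ref{sec:prelim} contains the definitions. Section~\ref{sec:heat} treats perturbations of the semigroup and gives upper bounds for all heat profiles. The example is constructed in Section~\ref{sec:lower}, and the converse is proved in Section~\ref{sec:upper}. Section~\ref{sec:beta} applies both to the filters in \eqref{eq:norm}.

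\section{Preliminaries}\label{sec:prelim}

We use the Laplacians of \cite{BE}. Let $(V,E)$ be a finite oriented graph with a weight $w:E\to(0,\infty)$ and a drift $a:E\to\mathbb R$. On the real Hilbert space $\ell^2(V)$, the symmetric operator $\Delta_{w,a}$ is defined by
$$
 \ip{\Delta_{w,a}f}{f}=\sum_{E}w\,(D_af)^2,\qquad D_af(i,j)=f(j)-e^{a(i,j)}f(i).
$$
Since $t\Delta_{w,a}=\Delta_{tw,a}$, we absorb $t$ into the weight and write
$$
 A=\Delta_{w,a},\qquad G_\tau=e^{-\tau A},\qquad H=G_{1/2}.
$$
The off-diagonal entries of $A$ are non-positive, so each $G_\tau$, $\tau\ge0$, is a contraction with non-negative entries. Products, absolute values, inequalities and the parts $f_\pm=\max\{\pm f,0\}$ of functions are understood pointwise.

\begin{defn}\label{def:profile}
A \emph{profile} is a continuous function $s:[0,\infty)\to[0,1]$ with $s(0)=0$ and $1-s(\lambda)=O(e^{-c\lambda})$ for some $c>0$. It is a \emph{heat profile} if $s<1$ everywhere and
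$$
 1-s(\lambda)=\sum_{n\ge1}\alpha_ne^{-n\lambda},\qquad \alpha_1>0,\qquad\sum_{n\ge1}|\alpha_n|<\infty .
$$
With any profile we associate $m=(1-s)/(1+s)$ and the filters
$$
 S=s(A),\qquad T=(I-S^2)^{1/2},\qquad Q=I-S.
$$
For $f\in\ell^2(V)$ let $g_0=f$ and
$$
 u_k=|g_k|,\qquad f_{k+1}=Tu_k,\qquad g_{k+1}=Su_k .
$$
The \emph{scattering transform of depth $K$} is $\Phi_Kf=(f_1,\dots,f_K,g_K)\in\ell^2(V)^{K+1}$.
\end{defn}

The transform of \cite{BE} belongs to $s(\lambda)=(1-e^{-\lambda})^{1/2}$. Because $\Phi_Kf$ only depends on $|f|$, we always assume $f\ge0$. The identity $S^2+T^2=I$ gives $\|\Phi_Kf\|=\|f\|$. For two inputs with layers $u_k$ and $\tilde u_k$, it gives
\begin{equation}\label{eq:nonexp}
 \|u_{k+1}-\tilde u_{k+1}\|^2+\|T(u_k-\tilde u_k)\|^2\le\|u_k-\tilde u_k\|^2 .
\end{equation}

The quantities estimated in \cite{BE} are the weight and a potential for the drift. We allow errors in both.

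\begin{defn}\label{def:omega}
Let $0<\eps\le1$. A pair $(w',a')$ on the same graph is an \emph{$\eps$-perturbation} of $(w,a)$ if
$$
 w'=we^{\eps\omega},\qquad a'(i,j)=a(i,j)+\eps(\psi(j)-\psi(i))
$$
for some $\omega:E\to[-1,1]$ and $\psi:V\to[-1,1]$. Denote its scattering transform by $\Phi'_k$. We let $\Omega_s(K,\eps)$ be the supremum of $\|\Phi_kf-\Phi_k'f\|$ over $1\le k\le K$, all finite graphs, all $(w,a)$, all $\eps$-perturbations, and all $f$ with $\|f\|=1$.
\end{defn}

Clearly $\Omega_s\le2$. Throughout, $L=1+\log K$, and $c,C$ denote positive constants that depend only on $s$.

A continuous function $m$ on $[0,\infty)$ is \emph{completely monotone} if
\begin{equation}\label{eq:cm}
 \sum_{j=0}^d(-1)^j\binom dj m(\lambda+jh)\ge0\qquad\text{for all }d\ge0\text{ and }\lambda,h>0 .
\end{equation}
By Bernstein's theorem \cite[Chapter IV]{Widder}, this holds if and only if $m(\lambda)=\int e^{-\tau\lambda}\,d\mu(\tau)$ for a finite positive measure $\mu$ on $[0,\infty)$.

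\section{Perturbations of the heat semigroup}\label{sec:heat}

We join $(w,a)$ to an $\eps$-perturbation by replacing $\eps$ with $\theta\in[0,\eps]$ in Definition~\ref{def:omega}. A dot denotes the derivative in $\theta$. The first goal is to show that $|\dot Hz|$ is pointwise at most a logarithmic multiple of $H|z|$, apart from a small remainder.

\begin{lemma}\label{lem:entropy}
For $u,v\in\ell^2(V)$, $\tau>0$ and $\ell\ge1$,
$$
 \int_0^\tau\sum_Ew\,|D_aG_ru|\,|D_aG_{\tau-r}v|\,dr\le\mathcal B_\tau(u,v):=\ell\ip{|v|}{G_\tau|u|}+e^{-\ell}\|u\|\|v\| .
$$
\end{lemma}

\begin{proof}
First let $u,v$ be strictly positive. Set $U=G_ru$, $U^*=G_{\tau-r}v$ and
$$
 \mathcal H(r)=\sum_VUU^*\log(U/U^*).
$$
Differentiation gives
$$
 -\mathcal H'(r)=\ip{AU}{U^*(\log(U/U^*)+1)}-\ip{AU^*}{U(\log(U/U^*)-1)} .
$$
For an edge $(i,j)$, write $x_1=e^{a(i,j)}U(i)$, $x_2=U(j)$, $y_1=e^{a(i,j)}U^*(i)$, $y_2=U^*(j)$, and $X=x_1y_2$, $Y=x_2y_1$. The contribution of this edge to $-\mathcal H'$ is $w(i,j)$ times
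$$
 2P+(X-Y)\log(X/Y),\qquad P=(x_1-x_2)(y_1-y_2).
$$
This is at least $2|P|$. Indeed, the second term is non-negative, and
$$
 -P=X+Y-x_1y_1-x_2y_2\le(\sqrt X-\sqrt Y)^2\le\tfrac14(X-Y)\log(X/Y).
$$
Hence the integral in the statement is at most $(\mathcal H(0)-\mathcal H(\tau))/2$.

Let $Z=\ip v{G_\tau u}$. Jensen's inequality gives $\mathcal H(0)\le Z\log(\|u\|^2/Z)$ and $-\mathcal H(\tau)\le Z\log(\|v\|^2/Z)$. So the integral is at most
$$
 Z\log(\|u\|\|v\|/Z)\le\ell Z+e^{-\ell-1}\|u\|\|v\| .
$$
The last bound extends to $u,v\ge0$ by continuity. For general $u,v$ we add the four bounds for $u_\pm,v_\pm$, and use $\|u_+\|+\|u_-\|\le\sqrt2\|u\|$ and $2<e$.
\end{proof}

\begin{prop}\label{prop:dotG}
For all $u,v$, $\tau>0$, $\ell\ge1$ and every value of $\theta$,
$$
 |\ip v{\dot G_\tau u}|\le10\,\mathcal B_\tau(u,v).
$$
In particular, $\|\dot G_\tau\|\le20$.
\end{prop}

\begin{proof}
Let $\Psi$ be multiplication by $\psi$, and let $\eta(i,j)=\omega(i,j)+2\psi(j)$. The quadratic form at parameter $\theta$ is $f\mapsto\sum_Ewe^{\theta\eta}(D_ae^{-\theta\Psi}f)^2$. Thus, in terms of the current weight and drift,
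$$
 \dot A=A^\eta-\Psi A-A\Psi,\qquad\ip{A^\eta f}f=\sum_Ew\eta\,(D_af)^2 .
$$
We insert this in $\dot G_\tau=-\int_0^\tau G_{\tau-r}\dot AG_r\,dr$. By Lemma~\ref{lem:entropy} and $|\eta|\le3$, the term $A^\eta$ contributes at most $3\mathcal B_\tau(u,v)$.

The other terms give $Y+Y^*$, where
\begin{align*}
 Y&=\int_{\tau/2}^\tau G_{\tau-r}(\Psi A+A\Psi)G_r\,dr\\
 &=2\int_{\tau/2}^\tau G_{\tau-r}\Psi AG_r\,dr+\Psi G_\tau-G_{\tau/2}\Psi G_{\tau/2}.
\end{align*}
Lemma~\ref{lem:entropy} implies $r|\ip{v'}{AG_ru}|\le\mathcal B_r(u,v')$ for every $v'$. For $v'=\Psi G_{\tau-r}v$ we have $\mathcal B_r(u,v')\le\mathcal B_\tau(u,v)$. Therefore $|\ip v{Yu}|\le(2\log2+2)\mathcal B_\tau(u,v)$. The same holds for $Y^*$, and $3+4\log2+4<10$.
\end{proof}

\begin{cor}\label{cor:pointwise}
For $z\in\ell^2(V)$ and $\ell\ge1$,
\begin{equation}\label{eq:pw}
 \big\|(|\dot Hz|-10\ell H|z|)_+\big\|\le10e^{-\ell}\|z\| .
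\end{equation}
Moreover, $(\dot Hz)^2=h\cdot H|z|$ for a function $h\ge0$ with $\|h\|\le C\|z\|$.
\end{cor}

\begin{proof}
For \eqref{eq:pw}, take $v=\operatorname{sgn}(\dot Hz)(|\dot Hz|-10\ell H|z|)_+$ in the proposition. Letting $\ell\to\infty$ shows that $\dot Hz$ vanishes where $H|z|$ does, and there we set $h=0$. Where $|\dot Hz|<20H|z|$, we have $h\le400H|z|$. For $n\ge1$, consider the set where $n+1\le|\dot Hz|/(10H|z|)<n+2$. By \eqref{eq:pw} with $\ell=n$, the restriction of $H|z|$ to this set has norm at most $e^{-n}\|z\|$. So the restriction of $h$ has norm at most $100(n+2)^2e^{-n}\|z\|$, which is summable in $n$.
\end{proof}

For the rest of this section, $s$ is a heat profile and $\|f\|=1$. The filters factor into commuting operators,
$$
 Q=HRH,\quad T=WH,\qquad R=\sum_{n\ge1}\alpha_nG_{n-1},\quad W=(R(I+S))^{1/2},
$$
and $cI\le R,W\le CI$. Proposition~\ref{prop:dotG} shows that $R$, $Q$ and $W^2$ are continuously differentiable in $\theta$, with derivatives of norm at most $C$. The same is true for $W$, because $\dot W=\int_0^\infty e^{-rW}\frac{d}{d\theta}(W^2)e^{-rW}dr$, and hence for $T$. From $\|\Phi_Kf\|=1$ we get
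\begin{equation}\label{eq:energy}
 \sum_{k\ge0}\|Hu_k\|^2\le C .
\end{equation}
We introduce the notation
$$
 z_k=RHu_k,\qquad q_k=Qu_k=Hz_k,\qquad e_k=\dot Hz_k .
$$
Let $\sigma_k(i)=1$ if $u_k(i)\ge q_k(i)$ and $\sigma_k(i)=-1$ otherwise, so that
\begin{equation}\label{eq:rec}
 u_{k+1}=|u_k-q_k|=\sigma_k(u_k-q_k).
\end{equation}
The next lemma isolates the part of the error that can accumulate.

\begin{lemma}\label{lem:adjoint}
The map $\theta\mapsto\Phi_Kf$ is Lipschitz. For almost every $\theta$ there are functions $p_k,\zeta_k$, $0\le k<K$, such that
\begin{equation}\label{eq:adj}
 \|p_k\|\le1,\qquad\sum_{k<K}\|\zeta_k\|^2\le C,\qquad\sigma_{k-1}p_{k-1}=p_k+H\zeta_k\quad(k\ge1),
\end{equation}
and
$$
 \|\dot\Phi_Kf\|\le CL+\Big|\sum_{k<K}\ip{p_k}{e_k}\Big| .
$$
\end{lemma}

\begin{proof}
Each layer is a composition of Lipschitz maps. The derivative of a Lipschitz function vanishes almost everywhere on its zero set, so $\dot u_{k+1}=\sigma_k\dot g_{k+1}$ for almost every $\theta$. Choose a unit vector $\xi=(\xi_0,\dots,\xi_K)$ with $\ip\xi{\dot\Phi_Kf}=\|\dot\Phi_Kf\|$. Put $\sigma_{-1}=1$ and define
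$$
 p_{K-1}=\xi_K,\qquad p_{k-1}=\sigma_{k-1}(Sp_k+T\xi_k)\quad(0\le k<K).
$$
Then $\|p_{k-1}\|^2+\|Tp_k-S\xi_k\|^2=\|p_k\|^2+\|\xi_k\|^2$. Summing gives $\|p_k\|\le1$ and $\sum_{k\ge0}\|Tp_k\|^2\le4$. Hence $\sum_{k\ge0}\|Hp_k\|^2\le C$, and \eqref{eq:adj} holds with $\zeta_k=W\xi_k-RHp_k$.

Since $\dot g_0=0$, the identities
$$
 \ip{\xi_k}{\dot f_{k+1}}+\ip{p_k}{\dot g_{k+1}}=\ip{p_{k-1}}{\dot g_k}+\ip{\xi_k}{\dot Tu_k}-\ip{p_k}{\dot Qu_k}
$$
add up to $\|\dot\Phi_Kf\|=\sum_{k<K}\big(\ip{\xi_k}{\dot Tu_k}-\ip{p_k}{\dot Qu_k}\big)$. Here
$$
 \dot Tu_k=\dot WHu_k+W\dot Hu_k,\qquad\dot Qu_k=e_k+H(\dot RHu_k+R\dot Hu_k).
$$
By \eqref{eq:pw} with $\ell=L$ and by \eqref{eq:energy}, $\sum_{k<K}\|\dot Hu_k\|^2\le CL^2$. The Cauchy--Schwarz inequality now bounds all terms other than $\ip{p_k}{e_k}$ by a total of $CL$.
\end{proof}

This leads to two bounds that need no monotonicity assumption.

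\begin{thm}\label{thm:general}
For every heat profile, $\Omega_s(K,\eps)\le C\min\{\eps\sqrt K,\sqrt{\eps L}\}$.
\end{thm}

\begin{proof}
Both bounds increase with $K$, so it suffices to consider depth exactly $K$. By \eqref{eq:energy}, $\sum_{k<K}\|e_k\|\le C\sqrt K$. Integrating Lemma~\ref{lem:adjoint} over $\theta$ gives the first bound.

For the second we may assume $\eps L\le1$. Let $u\ge0$ be fixed with $\|u\|\le1$. By \eqref{eq:pw}, $\gamma=\|Hu\|+e^{-L}$ satisfies $|\dot\gamma|\le10L\gamma$, so it changes by at most a factor $e^{10}$ on $[0,\eps]$. Let $u_k$ and $u_k'$ be the layers at $\theta=0$ and $\theta=\eps$, and let $\gamma_k,\gamma_k'$ be the maxima of $\gamma$ over $[0,\eps]$ for these two functions. Then $\sum_{k\le K}(\gamma_k^2+\gamma_k'^2)\le C$. The factorizations of $T$ and $Q$, together with \eqref{eq:pw}, give at every $\theta$
$$
 |\ip{f_{k+1}}{\dot Tu_k'}|\le CL\gamma_k\gamma_k',\qquad|\ip{g_{k+1}}{\dot Qu_k'}|\le CL\gamma_{k+1}\gamma_k' .
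$$
We use these bounds and $\ip{u_k}{u_k'}\ge\ip{g_k}{g_k'}$ in the identity
\begin{multline*}
 \ip{f_{k+1}}{f'_{k+1}}+\ip{g_{k+1}}{g'_{k+1}}\\
 =\ip{u_k}{u_k'}+\ip{f_{k+1}}{(T'-T)u_k'}-\ip{g_{k+1}}{(Q'-Q)u_k'} .
\end{multline*}
Summing over $k$ yields $\ip{\Phi_Kf}{\Phi_K'f}\ge1-C\eps L$. Both vectors have norm one, so the claim follows.
\end{proof}

\section{A lower bound in the absence of complete monotonicity}\label{sec:lower}

In this section $s$ is any profile for which $m$ is not completely monotone. We construct a signal concentrated at one vertex, which releases its energy over $K$ layers and so maintains a background of size $K^{-1/2}$. At one vertex of the background, the contributions to $Qu_k$ cancel and all layers are positive. There the absolute value does nothing, and errors add up.

Call a matrix $A$ a \emph{complete Laplacian} if it is symmetric, positive semidefinite and singular, and all its off-diagonal entries are strictly negative. By the Perron--Frobenius theorem its kernel is spanned by a strictly positive vector $\varphi$. Then $A=\Delta_{w,a}$ on the complete graph, with
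$$
 e^{a(i,j)}=\varphi(j)/\varphi(i),\qquad w(i,j)=-A_{ij}e^{-a(i,j)},
$$
because both matrices annihilate $\varphi$ and have the same off-diagonal entries.

\begin{lemma}\label{lem:negative}
If a continuous function $m\ge0$ on $[0,\infty)$ is not completely monotone, then $m(B)$ has a negative entry for some complete Laplacian $B$.
\end{lemma}

\begin{proof}
Choose $d\ge1$ and $\lambda,h>0$ that violate \eqref{eq:cm}. Let $B_0$ be $\lambda I$ plus $h/2$ times the standard Laplacian of the cube $\{0,1\}^d$. The characters of degree $j$ are eigenvectors with eigenvalue $\lambda+jh$. So the entry of $m(B_0)$ between two opposite corners is $2^{-d}$ times the sum in \eqref{eq:cm}, which is negative.

Add an isolated vertex to obtain $B_0\oplus0$. Subtract a number $\eta>0$ from all entries, and add the multiple of $I$ that makes the smallest eigenvalue zero. The result is a complete Laplacian that tends to $B_0\oplus0$ as $\eta\to0$. By continuity, it has the required property for small $\eta$.
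\end{proof}

We fix such a matrix $B$. The background comes from a minimization over the positive cone.

\begin{lemma}\label{lem:steady}
There are a strictly positive unit vector $v$ and non-zero vectors $x,y\ge0$ with disjoint supports such that
$$
 (I-s(B))(v+x+y)=2y .
$$
\end{lemma}

\begin{proof}
Let $M=m(B)$. Choose a strictly positive unit vector $v$, close to a coordinate vector, for which $Mv$ has a negative entry. Let $\varphi>0$ be the unit vector in the kernel of $B$. Since $m\ge0$ and $m(0)=1$, we have $\ip{Mz}z\ge\ip z\varphi^2$. Hence $\ip{M(v+x)}{v+x}$ attains its minimum over $x\ge0$. At a minimizer, $y=M(v+x)$ satisfies $y\ge0$ and $\ip xy=0$. The choice of $v$ excludes $x=0$, and $\ip y\varphi=\ip{v+x}\varphi>0$ excludes $y=0$. Finally, $v+x+y=(I+M)(v+x)$ and $(1-s)(1+m)=2m$.
\end{proof}

\begin{thm}\label{thm:lower}
Let $s$ be a profile such that $(1-s)/(1+s)$ is not completely monotone. There are a connected graph and constants $c,K_0$ with the following property. For every $K\ge K_0$ there are a weight $w$, a drift $a$ given by a potential, a unit signal $f\ge0$ and a number $\eps_K>0$ such that, for each $0<\eps\le\eps_K$, an $\eps$-perturbation of just two weights gives
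$$
 \|g_K-g_K'\|\ge c\,\eps\,\frac{\sqrt K}{\log K}.
$$
If $s$ is a heat profile, one can take $\eps_K=c/K$.
\end{thm}

\begin{proof}
Fix $B,v,x,y$ as above, and vertices $i,j$ with $x(i)>0$ and $y(j)>0$. Then $y(i)=0$. We choose first a small $\delta>0$ and then a large $K_0$, both depending only on $s$. The constants in $O(\cdot)$ do not depend on $\delta$, $K$ or $\eps$. Put
$$
 \kappa=\sqrt{\delta/K},\qquad\Lambda_0=C_0\log K,\qquad\Lambda=\Lambda_0/\delta,
$$
where $C_0$ is such that $1-s\le K^{-2}$ on $[\Lambda_0,\infty)$. For large $K$ we have $K^{-2}\le\kappa^3$ and $\kappa\le\delta$.

\emph{Step 1: a slowly decaying signal.} Add a vertex $*$, written as the first coordinate, and let $\mathbf e$ be its coordinate vector. Let $U$ be the rotation with
$$
 U\mathbf e=\mathbf e\cos\kappa-v\sin\kappa,\qquad Uv=\mathbf e\sin\kappa+v\cos\kappa
$$
that fixes all vectors orthogonal to $\mathbf e$ and $v$. Define $A=U(\Lambda_0\oplus B)U^*$. For distinct old vertices $n,n'$,
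$$
 A_{*n}=-\kappa(\Lambda_0v-Bv)(n)+O(\kappa^2\Lambda_0),\qquad A_{nn'}=B_{nn'}+O(\kappa^2\Lambda_0).
$$
So for large $K$, $A$ is a complete Laplacian with $\|A\|=\Lambda_0$.

Take the input $u=(1,\kappa(x+y))$. Then
$$
 U^*u=\big(1+O(\kappa^2),\ \kappa(v+x+y)+O(\kappa^3)\big).
$$
Lemma~\ref{lem:steady} gives, with $\gamma=2\ip vy$,
$$
 Qu=(\gamma\kappa^2,2\kappa y)+O(\kappa^3),\qquad Su=(1-\gamma\kappa^2,\kappa(x-y))+O(\kappa^3).
$$
Since $|x-y|=x+y$, it follows that $|Su|=(1-\gamma\kappa^2)u+O(\kappa^3)$. The map $z\mapsto|Sz|$ is non-expansive and positively homogeneous, so
$$
 u_k=(1-\gamma\kappa^2)^ku+O(k\kappa^3).
$$
Because $K\kappa^2=\delta$, we obtain for $0\le k\le K$
\begin{equation}\label{eq:orbit}
 Qu_k=\kappa\big((0,2y)+O(\delta)\big),\qquad g_k(i)=\kappa\big(x(i)+O(\delta)\big).
\end{equation}

\emph{Step 2: the graph and its perturbation.} Let $F$ be the rank-one summand of $A$ that belongs to the edge between $i$ and $j$. It is supported on these two vertices, and $F_{ij}=A_{ij}\to B_{ij}<0$ as $K\to\infty$. The kernel of $A$ is spanned by $U(0,\varphi)\to(0,\varphi)$, where $B\varphi=0$ and $\varphi>0$. So the drift on this edge converges, and $\|F\|=O(1)$.

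Take two copies of the graph of $A$, and join corresponding vertices by edges of weight $\Lambda/2$ and drift zero. The drift on this graph is still given by a potential. Let $\theta=\eps/2$. Multiply the weight of the edge between $i$ and $j$ by $1+\theta$ in the first copy and by $1-\theta$ in the second. This is an $\eps$-perturbation. For a function $z=(z^{(1)},z^{(2)})$ on the two copies, use the coordinates $z^\pm=(z^{(1)}\pm z^{(2)})/2$. The perturbed operators then have the block forms
$$
 \hat A_\theta=\begin{pmatrix}A&\theta F\\ \theta F&A+\Lambda I\end{pmatrix},\qquad
 \hat Q_\theta=I-s(\hat A_\theta)=\begin{pmatrix}Q_{++}&Q_{+-}\\Q_{-+}&Q_{--}\end{pmatrix}.
$$

The input is $u$ on each copy. For $\theta=0$, its layers are $g_k$ on each copy. Denote the perturbed layers by $\hat g_k$, and let $\hat u_k=|\hat g_k|$. By continuity there is $\eps_K\in(0,1]$ such that $\eps\le\eps_K$ implies
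\begin{equation}\label{eq:small}
 \|\hat Q_\theta-\hat Q_0\|\le\kappa^2,\qquad\|\hat g_k^{(1)}-g_k\|+\|\hat g_k^{(2)}-g_k\|\le\delta\kappa\quad(k\le K).
\end{equation}
For a heat profile, the left-hand sides are at most $C\eps$ and $C\eps\sqrt K$ by Section~\ref{sec:heat}. In that case $\eps_K=c/K$ is admissible.

\emph{Step 3: the error made in one layer.} By \eqref{eq:small} and the choice of $\Lambda_0$, we have $\|Q_{++}-Q\|\le\kappa^2$ and $\|Q_{--}\|\le2\kappa^2$. Define $\mathcal L(Y)=Y+\Lambda^{-1}(AY-YA)$. The lower left block of $\hat A_\theta\hat Q_\theta=\hat Q_\theta\hat A_\theta$ reads
$$
 \mathcal L(Q_{-+})=-\frac\theta\Lambda(FQ_{++}-Q_{--}F)=-\frac\theta\Lambda\big(FQ+O(\kappa^2)\big).
$$
We have $\|\mathcal L(Y)-Y\|\le2\delta\|Y\|$, so $\mathcal L$ is invertible. Also $\mathcal L(YQ)=\mathcal L(Y)Q$, since $Q$ commutes with $A$. Therefore
$$
 Q_{-+}=-\frac\theta\Lambda\big((F+O(\delta))\,Q+O(\kappa^2)\big).
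$$
Combining this with $\hat u_k^+=u_k+O(\delta\kappa)$ and \eqref{eq:orbit} gives
\begin{equation}\label{eq:force}
 Q_{-+}\hat u_k^+=-\frac{\theta\kappa}\Lambda\big(F(0,2y)+O(\delta)\big)\qquad(k\le K).
\end{equation}

\emph{Step 4: accumulation.} The difference between the copies evolves by
$$
 \hat g_{k+1}^-=\hat u_k^--Q_{--}\hat u_k^--Q_{-+}\hat u_k^+,\qquad\hat g_0^-=0 .
$$
Since $|\hat u_k^-|\le|\hat g_k^-|$, we get $\|\hat u_{k+1}^-\|\le(1+2\kappa^2)\|\hat u_k^-\|+O(\theta\kappa/\Lambda)$. Hence, for $k\le K$,
$$
 \hat u_k^-=O(K\theta\kappa/\Lambda),\qquad Q_{--}\hat u_k^-=O(\delta\theta\kappa/\Lambda).
$$
By \eqref{eq:orbit} and \eqref{eq:small}, $\hat g_k$ is positive at both copies of $i$ if $\delta$ is small. Thus $\hat u_k^-(i)=\hat g_k^-(i)$. Using \eqref{eq:force} and $y(i)=0$, we find for $k<K$
$$
 \hat g_{k+1}^-(i)-\hat g_k^-(i)=\frac{\theta\kappa}\Lambda\big(2A_{ij}y(j)+O(\delta)\big)\le-\frac{\theta\kappa}\Lambda|B_{ij}|\,y(j),
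$$
provided $\delta$ is small and $K$ is large. With $\delta$ now fixed, summation gives
$$
 |\hat g_K^-(i)|\ge cK\theta\kappa/\Lambda\ge c'\eps\sqrt K/\log K .
$$
Without the perturbation this coordinate is zero. The input has norm at most $2$, so normalizing it completes the proof.
\end{proof}

For heat profiles, this matches Theorem~\ref{thm:general} up to logarithms for all $K$ and $\eps$.

\begin{cor}\label{cor:lower}
If $s$ is a heat profile and $m$ is not completely monotone, then for all $K\ge1$ and $0<\eps\le1$,
$$
 \Omega_s(K,\eps)\ge cL^{-1}\min\{\eps\sqrt K,\sqrt\eps\}.
$$
\end{cor}

\begin{proof}
Write $\eps_K=c_0/K$ and let $K'=\min\{K,\lfloor c_0/\eps\rfloor\}$. If $K'\ge K_0$, apply the theorem at depth $K'$. Otherwise $\min\{\eps\sqrt K,\sqrt\eps\}\le C\eps$, and it suffices to show $\Omega_s(1,\eps)\ge c\eps$. A single edge of weight $\lambda/2$ and drift zero, with $f=(1,0)$, gives $\Omega_s(1,\eps)\ge|s(e^\eps\lambda)-s(\lambda)|/\sqrt2$. The profile passes from a value below $1/3$ to a value above $2/3$ in at most $C/\eps$ steps $\lambda\mapsto e^\eps\lambda$. One of these steps changes it by at least $c\eps$.
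\end{proof}

The drift can be removed from the example at the price of enlarging the graph. For given $K$ and $\eps$, continuity lets us adjust the potential slightly so that the common kernel of the two Laplacians contains a vector $(\sqrt{N_n})_{n}$ with positive integers $N_n$. Replace each vertex $n$ by $N_n$ copies. For either Laplacian $\hat A$, join all copies of adjacent vertices $n,n'$ by edges of weight $-\hat A_{nn'}/\sqrt{N_nN_{n'}}$ and drift zero. Assigning $f(n)/\sqrt{N_n}$ to each copy of $n$ is an isometry that intertwines the Laplacians and commutes with the absolute value.

\section{Upper bounds under complete monotonicity}\label{sec:upper}

We return to a heat profile, an input $f\ge0$ with $\|f\|=1$, and the notation of Section~\ref{sec:heat}. To improve on Theorem~\ref{thm:general}, we need cancellation in the sum $\sum_k\ip{p_k}{e_k}$. It comes from two facts: $e_k$ varies slowly with $k$, and by \eqref{eq:adj} $p_k$ essentially changes sign wherever $\sigma_k=-1$.

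We first show that the layers become almost periodic, with period two, at a rate that does not depend on the graph. Write $x_k=(g_k)_+$ and $y_k=(g_k)_-$.

\begin{lemma}\label{lem:reg}
Each of the following sums is at most $C$:
\begin{gather*}
 \sum_{k\ge0}(k+1)\|H(u_{k+1}-u_k)\|^2,\qquad\sum_{k\ge0}(k+1)\|x_{k+1}-x_k\|^2,\\
 \sum_{k\ge0}(k+1)^2\|H(u_{k+2}-u_k)\|^2 .
\end{gather*}
\end{lemma}

\begin{proof}
Applying \eqref{eq:nonexp} with $\tilde u_k=u_{k+n}$ gives
\begin{equation}\label{eq:shift}
 \sum_{j\ge k}\|H(u_{j+n}-u_j)\|^2\le C\|u_{k+n}-u_k\|^2 .
\end{equation}
By \eqref{eq:rec}, $\|u_{k+1}-u_k\|\le\|q_k\|\le C\|Hu_k\|$. Summing \eqref{eq:shift} over $k$ with $n=1$ therefore bounds the first sum. In particular, $d_k=q_{k+1}-q_k$ satisfies $\sum(k+1)\|d_k\|^2\le C$.

From $g_{k+1}=u_k-q_k$ we obtain
\begin{equation}\label{eq:q}
 q_k=x_k-x_{k+1}+y_k+y_{k+1}=u_k+u_{k+1}-2x_{k+1},
\end{equation}
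and hence, for $k\ge1$,
\begin{equation}\label{eq:two}
 u_{k+1}-u_{k-1}=d_{k-1}+2(x_{k+1}-x_k).
\end{equation}
Consider
$$
 \mathcal E_k=\ip{q_k}{u_{k+1}}-\tfrac12\|q_k\|^2-2\ip{y_k}{x_{k+1}} .
$$
The symmetry of $Q$, \eqref{eq:two}, \eqref{eq:q} and $x_ky_k=0$ give
\begin{align*}
 \ip{q_{k-1}}{u_k}-\ip{q_k}{u_{k+1}}&=-\ip{q_k}{d_{k-1}}+2\ip{q_k}{x_k-x_{k+1}},\\
 \ip{q_k}{x_k-x_{k+1}}&=\|x_{k+1}-x_k\|^2+\ip{y_{k+1}}{x_k}-\ip{y_k}{x_{k+1}} .
\end{align*}
It follows that
$$
 \mathcal E_{k-1}-\mathcal E_k=2\|x_{k+1}-x_k\|^2-\tfrac12\|d_{k-1}\|^2+2\ip{y_{k+1}-y_{k-1}}{x_k} .
$$
A vertex contributes negatively to the last term only if $y_{k-1}>0$ and $x_k>0$ there. In that case $k\ge2$ and $u_{k-1}=q_{k-2}-u_{k-2}\le q_{k-2}$, so $x_k=u_{k-1}-q_{k-1}\le|d_{k-2}|$. Also $y_{k+1}-y_{k-1}\ge d_{k-1}-2x_k$ by \eqref{eq:q}. With $d_{-1}=0$ we conclude that
$$
 2\|x_{k+1}-x_k\|^2\le\mathcal E_{k-1}-\mathcal E_k+C(\|d_{k-1}\|^2+\|d_{k-2}\|^2).
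$$
Multiply by $k$ and sum over $k\ge1$. We have $k\mathcal E_k\to0$ because $\|S\|<1$, and
$$
 \sum_k\mathcal E_k\le C\sum_k\|Hu_k\|\|Hu_{k+1}\|\le C .
$$
This bounds the second sum. Now \eqref{eq:two} gives $\sum(k+1)\|u_{k+2}-u_k\|^2\le C$. Multiplying \eqref{eq:shift} for $n=2$ by $k+1$ and summing bounds the third sum.
\end{proof}

The next estimate shows that errors can only accumulate through the negative part of $z_k$.

\begin{prop}\label{prop:main}
For almost every $\theta$,
$$
 \|\dot\Phi_Kf\|\le CL\Big(1+\sum_{k<K}\|(z_k)_-\|\Big).
$$
\end{prop}

\begin{proof}
Take $p_k,\zeta_k$ from Lemma~\ref{lem:adjoint}. We have to bound the sum of $\pi_k=p_ke_k$ over all vertices and all $k<K$.

\emph{Step 1: notation.} For $k\le K-2$, \eqref{eq:adj} gives
$$
 \rho_k:=\pi_{k+1}-\sigma_k\pi_k=p_{k+1}(e_{k+1}-e_k)-e_kH\zeta_{k+1}.
$$
Since $\|e_{k+1}-e_k\|\le C\|H(u_{k+1}-u_k)\|$, Lemma~\ref{lem:reg}, \eqref{eq:energy} and the Cauchy--Schwarz inequality yield
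\begin{equation}\label{eq:rho}
 \sum_{k\le K-2}\sum_V|\rho_k|\le C\sqrt L .
\end{equation}
Note that $\big||\pi_{k+1}|-|\pi_k|\big|\le|\rho_k|$.

Put $\eta_k=2H(z_k)_-\ge0$, so that $H|z_k|=q_k+\eta_k$. By Corollary~\ref{cor:pointwise} there are $h_k,r_k\ge0$ with $\|h_k\|\le C\|Hu_k\|$, $\|r_k\|\le C/K$ and
\begin{equation}\label{eq:e}
 e_k^2=h_k(q_k+\eta_k),\qquad|e_k|\le10L(q_k+\eta_k)+r_k .
\end{equation}
The functions $b_k=20L\eta_k+r_k$ satisfy
\begin{equation}\label{eq:b}
 \sum_{k<K}\ip{|p_k|}{b_k}\le C+CL\sum_{k<K}\|(z_k)_-\| .
\end{equation}

\emph{Step 2: pairing the layers.} Split $\{0,\dots,K-1\}$ into at most $2L$ blocks $\mathcal I$, according to the value of $\lfloor\log_2(k+1)\rfloor$. Then $|\mathcal I|\le k+1$ for $k\in\mathcal I$. Fix a vertex and evaluate all functions there. Go through each block from left to right. If the current index $k$ has $\sigma_k=-1$ and $k+1$ is in the block, pair $k$ with $k+1$ and continue at $k+2$. Otherwise call $k$ \emph{single} and continue at $k+1$.

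A pair contributes $\pi_k+\pi_{k+1}=\rho_k$, which is covered by \eqref{eq:rho}. In each block we also set aside the first single index and the last two. For each of these, $|\pi_k|$ is at most $|\pi_{\min\mathcal I}|$ plus the sum of $|\rho_j|$ over $j\in\mathcal I$, $j<k$. Their total over all blocks and vertices is at most
$$
 3\sum_{\mathcal I}\|e_{\min\mathcal I}\|+C\sqrt L\le C\sqrt L .
$$
Every remaining single index $n$ has $\sigma_n=1$, and $n-1$ lies in the same block. The next single index $n'$ also lies in that block and has $\sigma_{n'}=1$. We distinguish two cases.

\emph{Step 3: single indices with $\sigma_{n-1}=-1$.} The number $n'-n$ is odd, and $\sigma_j=-1$ for $j=n+1,n+3,\dots,n'-2$. Set
$$
 J=\{n,n+2,\dots,n'-1\},\qquad\Gamma=\sum_{j=n-1}^{n'-2}|q_{j+2}-q_j|,\qquad d=q_{n-1}-q_n .
$$
We claim that
\begin{equation}\label{eq:claim}
 q_k\le2|J|\Gamma\qquad\text{for }k\in J .
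\end{equation}
By \eqref{eq:rec}, $u_n\le q_{n-1}$ and $0\le u_{n+1}=u_n-q_n\le d$. For $j=n+1,n+3,\dots,n'-2$ we have $u_{j+2}=|q_j-q_{j+1}-u_j|$ and $|q_j-q_{j+1}-d|\le\Gamma$. Hence $u_{j+2}\le\max\{d,u_j\}+\Gamma$. After $|J|-1$ such steps,
$$
 q_{n-1}-\Gamma\le q_{n'}\le u_{n'}\le d+(|J|-1)\Gamma .
$$
This says that $q_n\le|J|\Gamma$. Since $q_k\le q_n+\Gamma$ on $J$, \eqref{eq:claim} follows.

Let $v_k=\Gamma/|J|$ for $k\in J$. If $\eta_k\le2|J|\Gamma$, we use the identity in \eqref{eq:e}, and otherwise the inequality. In both cases \eqref{eq:claim} gives $|e_k|/|J|\le2\sqrt{h_kv_k}+b_k$. Comparing $|\pi_n|$ with the average of $|\pi_k|$ over $J$, we obtain
\begin{equation}\label{eq:typeI}
 |\pi_n|\le\sum_{k\in J}|p_k|\big(2\sqrt{h_kv_k}+b_k\big)+\sum_{k=n}^{n'-2}|\rho_k| .
\end{equation}
The sum defining $\Gamma$ has $2|J|-1$ terms, so
$$
 \sum_{k\in J}v_k^2=\Gamma^2/|J|\le2\sum_{j=n-1}^{n'-2}|q_{j+2}-q_j|^2 .
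$$
For different $n$, the intervals $[n,n'-1]$ are disjoint, and so are the intervals $[n-1,n'-2]$. Set $v_k=0$ if $k$ is in none of the sets $J$, and let the vertex vary. H\"older's inequality gives, for each block,
\begin{align*}
 \sum_{k\in\mathcal I}\ip{|p_k|}{\sqrt{h_kv_k}}
 &\le|\mathcal I|^{1/2}\Big(\sum_{k\in\mathcal I}\|h_k\|^2\Big)^{1/4}\Big(\sum_{k\in\mathcal I}\|v_k\|^2\Big)^{1/4}\\
 &\le C\Big(\sum_{k\in\mathcal I}\|Hu_k\|^2\Big)^{1/4}\Big(\sum_{k\in\mathcal I}(k+1)^2\|q_{k+2}-q_k\|^2\Big)^{1/4}.
\end{align*}
By H\"older's inequality, \eqref{eq:energy} and Lemma~\ref{lem:reg}, the sum over the blocks is at most $C\sqrt L$. The other terms of \eqref{eq:typeI} are covered by \eqref{eq:rho} and \eqref{eq:b}.

\emph{Step 4: single indices with $\sigma_{n-1}=1$.} Fix a vertex again. Let $[j,j']$, with $j<j'$, be a maximal interval of indices in $[0,K-1]$ on which $\sigma_k=1$. Each single index that is still unaccounted for lies in $[j+1,j']$ for such an interval. We have $|\pi_{j+1}|\le|\pi_j|+|\rho_j|$ and $|e_k|\le10Lq_k+b_k$. Therefore
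\begin{equation}\label{eq:typeII}
 \sum_{k=j+1}^{j'}|\pi_k|\le|\rho_j|+\sum_{k=j}^{j'}|p_k|b_k+10L\Big(\sum_{k=j}^{j'}|p_k|q_k-|p_{j+1}|q_{j+1}\Big).
\end{equation}
On $[j,j']$ we have $q_k=u_k-u_{k+1}$. Moreover $\big||p_k|-|p_{k-1}|\big|\le H|\zeta_k|$ by \eqref{eq:adj}. Summation by parts bounds the expression in parentheses by
$$
 |p_j|(u_j-q_{j+1})+\sum_{k=j+1}^{j'}(u_k+|q_k|)\,H|\zeta_k| .
$$
If $j\ge1$, then $\sigma_{j-1}=-1$, so $u_j-q_{j+1}\le|q_{j+1}-q_{j-1}|$. The sum over all intervals and vertices is thus at most
$$
 \|u_0\|+\|q_1\|+\sum_{k\ge0}\|q_{k+2}-q_k\|+\sum_{k<K}(\|Hu_k\|+\|q_k\|)\|\zeta_k\|\le C,
$$
by Lemma~\ref{lem:reg}, \eqref{eq:energy} and \eqref{eq:adj}. So the last term of \eqref{eq:typeII} contributes at most $CL$. The other two are covered by \eqref{eq:rho} and \eqref{eq:b}.
\end{proof}

Complete monotonicity is what keeps the negative parts small.

\begin{thm}\label{thm:upper}
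Let $s$ be a heat profile. If $(1-s)/(1+s)$ is completely monotone, then $\Omega_s(K,\eps)\le C\eps L^{3/2}$. If all coefficients $\alpha_n$ are non-negative, then $\Omega_s(K,\eps)\le C\eps L$.
\end{thm}

\begin{proof}
In both cases we integrate Proposition~\ref{prop:main} over $\theta\in[0,\eps]$. If all $\alpha_n\ge0$, then $z_k\ge0$, and we are done.

Suppose that $m(\lambda)=\int e^{-\tau\lambda}d\mu(\tau)$ with $\mu\ge0$. Since $m(0)=1$ and $m(\lambda)\le Ce^{-\lambda}$, $\mu$ is a probability measure on $[1,\infty)$. Therefore
$$
 \tilde R=R(I+S)^{-1}=e^Am(A)=\int G_{\tau-1}\,d\mu(\tau)
$$
is a contraction with non-negative entries. From $(I+S)u_k=u_k+g_{k+1}$ we get
$$
 z_k=\tilde RH(x_k+x_{k+1})+\tilde RH(y_k-y_{k+1}).
$$
The first term is non-negative, and $y_k=u_k-x_k$. Hence
$$
 \|(z_k)_-\|\le\|H(u_{k+1}-u_k)\|+\|x_{k+1}-x_k\| .
$$
By Lemma~\ref{lem:reg}, the sum over $k<K$ is at most $C\sqrt L$.
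\end{proof}

Together with Theorem~\ref{thm:general} and Corollary~\ref{cor:lower}, this gives a dichotomy.

\begin{cor}
For a heat profile $s$, the quantity $\sup_{0<\eps\le1}\Omega_s(K,\eps)/\eps$ is at most $CL^{3/2}$ if $(1-s)/(1+s)$ is completely monotone. Otherwise it lies between $c\sqrt K/L$ and $C\sqrt K$.
\end{cor}

\section{An application to high-pass filters of higher order}\label{sec:beta}

We now return to the norm bound \eqref{eq:norm}. For $\beta>0$, the function $s_\beta(\lambda)=(1-e^{-\lambda})^\beta$ is a heat profile with $\alpha_n=(-1)^{n-1}\binom\beta n$.

\begin{thm}\label{thm:beta}
Let $K\ge1$ and $0<\eps\le1$. If $0<\beta\le1$, then
$$
 c\min\{1,\eps L\}\le\Omega_{s_\beta}(K,\eps)\le C\min\{1,\eps L\}.
$$
If $\beta>1$, then
$$
 cL^{-1}\min\{\eps\sqrt K,\sqrt\eps\}\le\Omega_{s_\beta}(K,\eps)\le C\min\{\eps\sqrt K,\sqrt{\eps L}\}.
$$
The constants depend only on $\beta$.
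\end{thm}

\begin{proof}
A completely monotone function is convex and non-increasing, so it is constant if its derivative at zero vanishes. For $\beta>1$ we have $m'(0)=0$, so $m$ is not completely monotone. Corollary~\ref{cor:lower} and Theorem~\ref{thm:general} then give the claim. For $\beta\le1$ all $\alpha_n$ are non-negative, and Theorem~\ref{thm:upper} gives the upper bound.

For the remaining lower bound, take the complete graph on $N=2K+2$ vertices, with drift zero and all weights equal to $\lambda/N$. Then $S$ is $s_\beta(\lambda)$ times the projection onto the functions of mean zero. Let $f$ be the indicator function of one vertex. Since $|f-1/N|=(1-2/N)f+1/N$, induction gives
$$
 g_K=s_\beta(\lambda)^K(1-2/N)^{K-1}(f-1/N).
$$
For $\lambda=\log(K+1)$ we have $\|g_K\|\ge c$. Multiplying all weights by $e^\eps$ multiplies $g_K$ by at least
$$
 \Big(1+\frac{1-e^{-\eps\lambda}}K\Big)^{\beta K}\ge1+\frac\beta2(1-e^{-\eps\lambda}).
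$$
Hence $\|g_K'\|-\|g_K\|\ge c\min\{1,\eps L\}$.
\end{proof}

Up to the threshold, and in particular for the transform of \cite{BE}, there is also a bound that holds at all depths. We restore the parameter $t$ in its statement.

\begin{cor}
Let $0<\beta\le1$. For every $K$, every $f$ and every $\eps$-perturbation,
$$
 \|\Phi_Kf-\Phi_K'f\|\le C\eps(1+t\lambda_{\max})\|f\| .
$$
If $a=a'=0$, then $t\lambda_{\max}$ can be replaced by $\log|V|$. Neither order of growth can be lowered.
\end{cor}

\begin{proof}
Let $\|f\|=1$, fix $\theta$, and let $\nu$ be the smallest diagonal entry of $G_1$. Positivity gives $\|Hu_k\|^2\ge\nu\|u_k\|^2$, so $\|u_k\|\le e^{-c\nu k}$. For $N=\lceil\nu^{-2}\rceil$ it follows that $\sum_{k\ge N}\|u_k\|\le C$. Differentiating one layer shows $\|\dot\Phi_{k+1}f\|\le\|\dot\Phi_kf\|+C\|u_k\|$. Proposition~\ref{prop:main}, at depth $\min\{K,N\}$, therefore gives
$$
 \|\dot\Phi_Kf\|\le C(1+\log(1/\nu))
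$$
for almost every $\theta$. We have $\nu\ge e^{-\|A\|}$. The formula for the quadratic form in the proof of Proposition~\ref{prop:dotG} shows that $\|A\|\le e^5t\lambda_{\max}$ for all $\theta\in[0,\eps]$. If the drift vanishes, the constants are in the kernel of $A$, so $\nu\ge1/|V|$. Integration over $\theta$ proves both bounds. The complete graphs in the preceding proof have $t\lambda_{\max}=\log(K+1)$ and $|V|=2K+2$, which proves the last assertion.
\end{proof}

The threshold $\beta=1$ is not the point at which the Beurling--Deny inequality $\|S|f|\|\le\|Sf\|$ of \cite{BE} breaks down. That happens as soon as $\beta>1/2$. Then $1-s_\beta^2$ is not completely monotone, so by Lemma~\ref{lem:negative} the matrix $T^2$ can have a negative entry, and the difference of the two corresponding coordinate vectors violates the inequality. The logarithmic bound survives for $1/2<\beta\le1$ nonetheless.

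Our bounds concern the worst case over graphs, and they leave some logarithms undetermined. We do not know whether $L^{3/2}$ can be replaced by $L$ in the first part of Theorem~\ref{thm:upper}, nor the exact logarithmic factors for $\beta>1$. For profiles that are not heat profiles, we have only shown that complete monotonicity is necessary for polylogarithmic growth.

\end{document}
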